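# The minimax learning curve of a perceptron in pattern spaces of unknown structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student receives Gaussian patterns with an unknown correlation matrix, classified by an arbitrary teacher perceptron with $N$ inputs. We determine the smallest generalization error that any learning algorithm can guarantee. For noiseless labels and unrestricted correlations we identify an optimal student at every finite size. With at least $N$ training patterns, whitening by the sample correlations followed by the Bayes vote is exactly minimax. With fewer patterns, no student can guarantee an error below $1/2$. In the thermodynamic limit we obtain the minimax error from one scalar equation, for all loads of labelled and unlabelled patterns and every bound $\kappa>1$ on the condition number. This result also covers Gaussian and logistic noise of known strength. If all patterns are labelled and the correlations are unrestricted, an error $\epsilon$ requires $N\sin^2(\pi\epsilon)+o(N)$ more examples than Bayesian learning of uncorrelated patterns, whatever the noise strength.

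## 1 Introduction

For a perceptron learning from $\alpha N$ uncorrelated examples, the best possible generalization error is well understood. It was calculated by Opper and Haussler [2] and confirmed rigorously in [3]. It decays as $0.442/\alpha$ and is reached by the central point of the version space [4].

Dirscherl, Schottky and Krey [1] introduced spatial correlations into both the patterns and the teacher. In their examples, Gibbs and Bayes learning are affected at intermediate $\alpha$, and most adversely when the two correlations have opposite signs. They asked how a student can best use such structure, and pointed to principal-component analysis.

A student who knows the pattern correlations can remove them by a linear transformation. Usually, however, they must be inferred from the training set, and $O(N)$ patterns do not determine an $N\times N$ matrix accurately. We therefore ask three questions. How much harm can unknown correlations do to the best student? Which structure is the most harmful? And what is the best student?

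Later work has mainly treated a given ensemble or a given algorithm. Replica results for rotation-invariant pattern ensembles appear in [5], and rigorous learning curves of convex algorithms with a given correlation matrix in [6,7]. The closest result is due to Taheri, Pedarsani and Thrampoulidis [8], who optimized over unregularized convex cost functions. In our notation their bound is the special case (7) below. It is a bound for that class of algorithms and leaves open whether another student can guarantee more. For linear regression, the exact minimax risk over unbounded coefficient vectors is known [9]. Sample whitening has also been shown to destroy information that is useful for generalization [10].

Here we determine the minimax error over *all* students. The lower bound comes from patterns with a single weak direction, aligned with the teacher. This is an extreme form of the opposite correlations of [1]. For a suitable distribution of its strength, the posterior of the teacher is exactly a Gaussian determined by the sample correlations, multiplied by the likelihood of the labels. The matching upper bound comes from a convex cost function.

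The patterns are Gaussian throughout, whereas those of [1] are binary. The replica trick is not used.

## 2 Basic Definitions

The training patterns $\xi^1,\dots,\xi^n\in\mathbb R^N$ and the test pattern $\xi^0$ are independent with law $\mathcal N(0,C)$, where $C$ is positive definite. The first $p$ training patterns carry labels

$$\sigma_\mu=\operatorname{sign}(B\cdot\xi^\mu+\zeta_\mu).$$

The noise is either absent or i.i.d. with a known distribution function $F$. In the second case we assume that $F'$ is even, positive and log-concave, and that $F'^2/F$ is bounded. Gaussian and logistic noise of any fixed strength are included.

A *task* is a pair $(C,B)$ with

$$\lambda_{\max}(C)/\lambda_{\min}(C)\le\kappa,\qquad |B^TCB-1|\le N^{-1/4}. \tag{1}$$

We allow $\kappa=\infty$. The second condition fixes the signal-to-noise ratio, and is immaterial without noise.

A *student* is any measurable, possibly randomized, rule that produces a sign from the training data and $\xi^0$. Its error $\epsilon(C,B)$ is the probability that this sign differs from $\operatorname{sign}(B\cdot\xi^0)$. We study

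$$\epsilon_N^*=\inf_{\text{students}}\ \sup_{\text{tasks}}\ \epsilon(C,B).$$

The thermodynamic limit is $p/N\to\alpha$ and $n/N\to\nu$, with $0<\alpha\le\nu<\infty$. A perceptron $J$ has error $\pi^{-1}\arccos R$, where $R$ is the correlation coefficient of $J\cdot\xi^0$ and $B\cdot\xi^0$.

The answer involves a scalar problem. For $0\le q<1$ we always write $u=1-q$. Let $\omega\sim\mathcal N(0,q)$, let $h\sim\mathcal N(\omega,u)$ given $\omega$, and let $\sigma=\operatorname{sign}(h+\zeta)$. Define

$$g(\omega,\sigma)=\partial_\omega\ln P(\sigma\mid\omega)=\frac{E[h\mid\omega,\sigma]-\omega}{u},\qquad G(q)=u\,Eg^2 . \tag{2}$$

Then $E[g\mid\omega]=0$ and $0<G<1$. The likelihood of the label is log-concave, so the posterior variance $\mathsf v=\operatorname{Var}(h\mid\omega,\sigma)$ is at most $u$. Hence

$$-1/u\le\partial_\omega g=(\mathsf v-u)/u^2\le0 . \tag{3}$$

Without noise, $G(q)=E\,k(\omega/\sqrt u)$, where $k(x)=e^{-x^2}/[2\pi H(x)H(-x)]$ and $H$ is the Gaussian tail function. With noise, Jensen's inequality gives $Eg^2\le2\sup F'^2/F$. In both cases $G$ extends continuously by $G(1)=0$.

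For uncorrelated patterns, the Bayes student reaches the error $\epsilon$ at the load [2,3]

$$\alpha_0(\epsilon)=q/G(q),\qquad q=\cos^2(\pi\epsilon).$$

Unknown correlations replace the equation $q=\alpha G(q)$ by

$$L_s(q):=\frac{q\,(1-\nu s^2u)}{(1-su)^2}=\alpha G(q). \tag{4}$$

**Lemma 1.** *Let $0\le s<1$ and $\nu s\le1$. Equation (4) has exactly one solution $q_s$ in $[0,1]$. It lies in $(0,1)$ and depends continuously on $s$. For $q<q_s$ we have $L_s(q)<\alpha G(q)$ and $L_s'(q)>0$.*

*Proof.* The variable $\omega$ is a Gaussian observation of $h$ with signal-to-noise ratio $x=q/u$, and $G=1-(1+x)E\mathsf v$. The identity $dE\mathsf v/dx=-E\mathsf v^2$ of [11] gives

$$dG/dx=-E[\mathsf v(1-\mathsf v/u)]\le0.$$

Thus $G$ is nonincreasing. With $y=\nu s$, differentiation gives

$$(1-su)^3L_s'(q)=(1-s)(1-ysu)-qs(1-y). \tag{5}$$

The right side is affine in $q$, is positive at $q=0$, and equals $1-2s+\nu s^2$ at $q=1$. If $\nu\ge1$, it is positive throughout. If $\nu<1$, it can be nonpositive only on a final interval. On that interval $L_s\ge L_s(1)=1>\alpha G$.

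All solutions therefore lie on the initial interval where $L_s'>0$. Since $L_s-\alpha G$ is negative at $0$ and positive at $1$, there is exactly one. Uniqueness implies continuity in $s$. ∎

**Theorem 1.** *Let $1<\kappa\le\infty$, and put*

$$s=\min\{1-1/\kappa,\ 1/\nu\}.$$

*In the thermodynamic limit,*

$$\epsilon_N^*\longrightarrow\epsilon^*=\frac1\pi\arccos\sqrt{q_s}, \tag{6}$$

*with the convention $q_1=0$ when $s=1$.*

Section 3 proves the lower bound and Section 4 the upper bound. The formula has the following consequences.

- **The damage saturates.** For $\nu>1$ the error is constant in $\kappa$ once $\kappa\ge\nu/(\nu-1)$. With $2N$ patterns, condition number 2 is already as harmful as arbitrary correlations.

- **The cost in examples does not depend on the noise.** In the saturated regime, (4) reads $\alpha(1-u/\nu)=q/G(q)$. If every pattern is labelled, this is

$$\boxed{\ \alpha=\alpha_0(\epsilon^*)+\sin^2(\pi\epsilon^*)\ } \tag{7}$$

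- **Unlabelled patterns recover the loss gradually.** In the same regime, the required labelled load is $\alpha_0(\epsilon^*)/[1-\nu^{-1}\sin^2(\pi\epsilon^*)]$.

- **There is a threshold.** For $\kappa=\infty$, an error below $1/2$ can be guaranteed in the limit if and only if $\nu>1$.

## 3 Bayesian learning

### 3.1 A prior with opposite correlations

Draw $W\in\mathbb R^N$ with density

$$\pi_{k,\lambda}(W)\propto(1+|W|^2)^{-k/2}\,e^{-\lambda N|W|^2/2}. \tag{8}$$

This is normalizable if $\lambda>0$, or if $\lambda=0$ and $k>N$. Take

$$C=(I+WW^T)^{-1},$$

and let $B$ be a positive multiple of $W$. The patterns are then uncorrelated, except for a reduced variance along the teacher. Covariances of this shape are familiar hard instances in regression, see e.g. [12]. What matters here is the radial law (8).

The density of $k$ independent patterns contains the factor $(1+|W|^2)^{k/2}$, which cancels the first factor of (8). If $S$ is the sum of $\xi\xi^T$ over these $k$ patterns, it follows that

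$$W\mid\text{patterns}\ \sim\ \mathcal N\big(0,(\lambda NI+S)^{-1}\big). \tag{9}$$

### 3.2 Uniform prior after whitening

In this subsection there is no noise and $\kappa=\infty$.

Let $S=\sum_{\mu=0}^n\xi^\mu\xi^{\mu T}$, which includes the test pattern. The *whitened Bayes student* replaces each pattern by $S^{-1/2}\xi$. It then takes the majority vote of the version space under the uniform prior on the sphere, and breaks ties by a fair coin. Since the version space is a cone, this is the same as voting with $J\sim\mathcal N(0,S^{-1})$ in the original coordinates. That is a prior of Zellner's type [13].

**Theorem 2.** *Assume noiseless labels and $\kappa=\infty$, and let $N$ and $p\le n$ be arbitrary.*

*(i) If $n\ge N$, the whitened Bayes student has the same error on every task, and this error equals $\epsilon_N^*$. Every minimax student agrees with it almost everywhere that the vote is not tied.*

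*(ii) If $n<N$, then $\epsilon_N^*=1/2$.*

*Proof.* (i) Under an invertible map $\xi\mapsto A\xi$, the matrix $S$ becomes $ASA^T$. The joint law of the fields $J\cdot\xi^\mu$ is unchanged, and so is the vote. Any task can be mapped in this way to $C=I$ with $B$ along the first axis. The error is therefore the same on all tasks.

By (9), this student is the Bayes rule for the proper prior $\pi_{n+1,0}$. Every student has at least its error on average over that prior, and hence in the worst case. Equality forces the student to be a Bayes rule, which proves the last assertion.

(ii) Use $\pi_{n+1,\lambda}$ and let $\lambda\downarrow0$. Let $X=ZC^{1/2}$ have the $n+1$ patterns as rows, with $Z$ standard Gaussian. Given $X$, the fields $XW$ are centred Gaussian with covariance

$$XX^T(\lambda NI+XX^T)^{-1}.$$

We claim that this matrix tends to $I$ in probability.

If $n+1<N$, then $XX^T\succeq ZPZ^T$, where $P$ projects onto $W^\perp$. The latter matrix is nonsingular, and its law does not depend on $\lambda$.

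If $n+1=N$, use $XX^T\succeq ZZ^T/(1+|W|^2)$. For each $\varepsilon>0$, the unnormalized mass of $\{\lambda|W|^2>\varepsilon\}$ under (8) stays bounded, while the total mass diverges. Thus $\lambda|W|^2\to0$ in probability, and the claim follows.

The test label consequently becomes a fair sign independent of the data, and the Bayes error tends to $1/2$. A coin attains this value. ∎

Invariance alone would not give (i). For estimating $C$ itself, the best rule invariant under all linear maps fails to be minimax [14].

### 3.3 The thermodynamic limit

We now allow noise again. Fix any $s\in(0,1)$ with $\nu s\le1$, and choose $s_N\to s$ with $s_N\le N/n$. Put

$$t_N=\frac{s_N}{1-s_N},\qquad \lambda=\frac{1-s_Nn/N}{t_N},\qquad t=\frac s{1-s}.$$

We use the prior $\pi_{n,\lambda}$ and the teacher $B=W/\sqrt{s_N}$.

The variable $x=\ln|W|^2$ has density proportional to

$$\exp\Big\{\frac N2\Big[x-\frac nN\ln(1+e^x)-\lambda e^x\Big]\Big\}.$$

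The exponent is concave, has its maximum at $\ln t_N$, and has curvature of order $N$ near that point. Hence $|W|^2=t_N+O_P(N^{-1/2})$, and each moment of $|W|$ is bounded for large $N$. In particular,

$$\lambda_{\max}(C)/\lambda_{\min}(C)\to\frac1{1-s},\qquad B^TCB=1+O_P(N^{-1/2}). \tag{10}$$

We compute the Bayes error by a cavity argument of the kind developed in [15]. It uses three standard facts on log-concave laws [16].

- **(a)** Suppose a density is $e^{-\Phi}$ with $\Phi(x)-c|x|^2/2$ convex. Then its covariance is at most $I/c$. A law with relative entropy $K$ with respect to it has its mean within $\sqrt{2K/c}$ of the original mean.
- **(b)** Marginals and convolutions preserve log-concavity. On the line, weak convergence of log-concave laws implies convergence of moments, and of densities away from the endpoints of the limiting support.
- **(c)** A log-concave density $f$ on the line has an increasing hazard rate. Hence $f(0)\,E[x\mid x>0]\le P(x>0)$.

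Let $\hat W$ be the posterior mean given all training data, and put $\rho_N=|\hat W|^2/t$. Pass to any subsequence along which $\rho_N$ converges in law to a variable $\rho$.

We consider two choices of data $\mathcal G$ and pattern $\xi$. Either $\mathcal G$ is the whole training set and $\xi=\xi^0$, or $\mathcal G$ omits example $\mu$ and $\xi=\xi^\mu$. Write $\bar W=E[W\mid\mathcal G]$.

**Lemma 2.** *We have $|\bar W-\hat W|\to0$ in probability, and $0\le\rho\le1$. Jointly with $\rho_N$, the conditional law of $B\cdot\xi$ given $(\mathcal G,\xi)$ converges in distribution to $\mathcal N(\omega,1-q)$, where*

$$q=\frac{(1-s)\rho}{1-s\rho},\qquad \omega\mid\rho\sim\mathcal N(0,q). \tag{11}$$

*Here $\omega$ is the limit of a positive multiple of $\bar W\cdot\xi$.*

*Proof.* The full posterior is (9) multiplied by log-concave label likelihoods. Omitting an example removes its terms and leaves a factor $(1+|W|^2)^{-1/2}$. This factor changes the Hessian of the log-density by at most 1 in norm.

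If $\lambda$ does not stay positive, then $\nu=1/s>1$, and the smallest eigenvalue of $S$ is of order $N$ with high probability. In every case, therefore, (a) applies with $c=c_0N$ on an event of probability tending to one, for some constant $c_0>0$.

The conditional mutual information between $W$ and one example is at most $\frac12E\ln(1+|W|^2)+\ln2$. It is also the expected relative entropy between the two posteriors. Thus (a) gives $|\bar W-\hat W|\to0$.

Let $W^1,W^2$ be independent posterior draws given $\mathcal G$. By (a),

$$(W^1-\bar W)\cdot(W^2-\bar W)\to0,\qquad (W^1-\bar W)\cdot\bar W\to0 .$$

Each draw has the prior as its marginal law. Hence $|W^1-\bar W|^2=t(1-\rho_N)+o_P(1)$, which also gives $\rho\le1$.

Suppose first that $\xi$ is standard Gaussian and independent of everything else. The conditional characteristic function

$$\varphi(z)=E[e^{iz(W-\bar W)\cdot\xi}\mid\mathcal G,\xi]$$

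satisfies

$$E[\varphi\mid\mathcal G]=E[e^{-z^2|W^1-\bar W|^2/2}\mid\mathcal G],\qquad E[|\varphi|^2\mid\mathcal G]=E[e^{-z^2|W^1-W^2|^2/2}\mid\mathcal G].$$

Its conditional variance tends to zero. So the conditional law of $W\cdot\xi$ tends to $\mathcal N(\omega',v)$, where $v=t(1-\rho)$ and $\omega'\sim\mathcal N(0,t\rho)$ is the limit of $\bar W\cdot\xi$.

The true joint law has density $(1+|W|^2)^{1/2}e^{-(W\cdot\xi)^2/2}$ with respect to the one just considered. Its first factor tends to a constant in $L^1$. After multiplication by the second factor, the conditional law becomes

$$\mathcal N\Big(\frac{\omega'}{1+v},\frac v{1+v}\Big),\qquad \omega'\sim\mathcal N\big(0,s\rho(1+v)\big).$$

Dividing the field by $\sqrt s$ gives (11). ∎

**Lemma 3.** *The variable $q$ in (11) equals $q_s$ almost surely. Under the prior above, both the Bayes error and the error of the perceptron $\hat W$ tend to $\pi^{-1}\arccos\sqrt{q_s}$.*

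*Proof.* Let $\hat h_\mu=\hat W\cdot\xi^\mu/\sqrt{s_N}$. Conditionally on all training data except the label $\sigma_\mu$, let $P_\mu$ be the law of that label and $f_\mu$ the density of $B\cdot\xi^\mu+\zeta_\mu$.

Integration by parts in the posterior gives

$$(\lambda NI+S)\hat W=\sum_{\mu\le p}\frac{\sigma_\mu f_\mu(0)}{P_\mu(\sigma_\mu)}\,\frac{\xi^\mu}{\sqrt{s_N}} .$$

Without noise, this is the divergence theorem on the version cone. Taking the scalar product with $\hat W/N$, we obtain

$$\lambda|\hat W|^2+\frac{s_N}N\sum_{\mu\le n}\hat h_\mu^2=\frac1N\sum_{\mu\le p}Y_\mu,\qquad Y_\mu=\frac{\sigma_\mu\hat h_\mu f_\mu(0)}{P_\mu(\sigma_\mu)} . \tag{12}$$

All terms are uniformly integrable. Jensen's inequality bounds the moments of $|\hat W|$ and $\hat h_\mu$. Without noise, (c) gives $0\le Y_\mu\le1$. With noise, $f_\mu(0)/P_\mu(\sigma_\mu)$ is the posterior mean of $(F'/F)(\sigma_\mu B\cdot\xi^\mu)$, which is bounded in $L^2$. So $Y_\mu$ is bounded in $L^{3/2}$.

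Lemma 2 and (b) identify the limits. For an unlabelled example, $\hat h_\mu\to\omega$. For a labelled example,

$$\hat h_\mu\to\omega+ug,\qquad Y_\mu\to(\omega+ug)g.$$

Given $\rho$, the limiting mean of $\hat h_\mu^2$ is thus $q$ in the first case and $q+uG(q)$ in the second. The limiting mean of $Y_\mu$ is $G(q)$. These values remain correct at $q=1$. In the noiseless case the field then concentrates at $\omega\ne0$, so $f_\mu(0)\to0$, $P_\mu(\sigma_\mu)\to1$ and $Y_\mu\to0$.

Multiply (12) by an arbitrary bounded continuous function of $\rho_N$ and take expectations. The examples of each kind are exchangeable, so in the limit

$$(1-\nu s)\rho+\nu sq+\alpha suG(q)=\alpha G(q)\quad\text{almost surely}.$$

By (11), $\rho=q/(1-su)$. Substitution gives $(1-su)[L_s(q)-\alpha G(q)]=0$, and hence $q=q_s$. This holds along every convergent subsequence.

Finally apply Lemma 2 to the test pattern. The limiting optimal answer is $\operatorname{sign}\omega$, which is the answer of $\hat W$. Its error is $\pi^{-1}\arccos\sqrt{q_s}$. ∎

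*Lower bound in Theorem 1.* Take $0<s<\min\{1-1/\kappa,1/\nu\}$. By (10), the prior satisfies (1) with probability tending to one. Lemma 3 therefore gives

$$\liminf\epsilon_N^*\ge\pi^{-1}\arccos\sqrt{q_s}.$$

Let $s$ increase to its upper limit. If that limit is below 1, use the continuity in Lemma 1. If it equals 1, then $\nu\le1$, and

$$\frac{q_s}{1-s+sq_s}\le L_s(q_s)\le G(0)<1.$$

This forces $q_s\to0$. ∎

### 3.4 Central-point and Gibbs students

The two perceptrons studied in [1] can also be used after whitening. Form $S$ from the $n$ training patterns, and restrict $\mathcal N(0,S^{-1})$ to the version space. The *whitened central-point student* is the mean of this law. The *whitened Gibbs student* is a draw from it.

**Corollary.** *Assume noiseless labels and $\nu>1$, and take $\kappa=\infty$. Each of these students has the same error on all tasks. In the thermodynamic limit, the central-point error tends to $\epsilon^*$. The Gibbs error tends to the value $\epsilon_G<1/2$ given by*

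$$\tan^2(\pi\epsilon_G)=(1+1/\rho)\tan^2(\pi\epsilon^*),\qquad \rho=\frac{q}{1-u/\nu},\quad q=q_{1/\nu}.$$

*As $\alpha\to\infty$, $\epsilon^*\sim0.442/\alpha$ and $\epsilon_G\sim0.625/\alpha$, with the constants rounded to three digits.*

*Proof.* Independence of the task follows as in Theorem 2. We may thus compute the errors under the prior of Section 3.3 with $s_N=N/n$, that is, $\lambda=0$. The central point is $\hat W$, so Lemma 3 applies.

A posterior draw $J$ satisfies $|J|^2\to t$ and $J\cdot W\to t\rho$. Since $C=I-WW^T/(1+|W|^2)$, we get

$$R\to\rho\sqrt{\frac{1-s}{1-s\rho^2}}.$$

Together with (11), this gives the stated relation. For $u\to0$ we have $G\sim\sqrt{u/2\pi}\int k(x)\,dx\approx0.7206\sqrt u$ and $\rho\to1$. The two constants then follow from (4). ∎

## 4 Learning with a convex cost function

It remains to reach (6) on every task. For $s=1$ a coin suffices. Let $s<1$ be as in Theorem 1, and fix any $q\in(0,q_s)$. We construct a student with limiting overlap $R\ge\sqrt q$, up to an arbitrarily small loss.

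### 4.1 Choice of the cost function

Put $y=\nu s\le1$ and $\hat q=\alpha G(q)/u$, and define

$$r=\frac{1-su}{1-ysu},\qquad a=q+yur,\qquad b=a/r.$$

Direct substitution gives

$$1-a=\frac{u(1-y)}{1-ysu},\qquad \frac{1-b}b=(1-s)\frac{1-a}a, \tag{13}$$

$$1-sb=\frac{1-s}r,\qquad b=(1-su)L_s(q)+su\,\nu . \tag{14}$$

Hence $q<a\le b\le1$. Since $L_s(q)<\alpha G(q)<\nu$, we also have $b<\nu$.

The next lemma is the reason why no structure is worse than a single weak direction.

**Lemma 4.** *Let $D$ be symmetric with spectrum in $[a,b]$, and let $\theta$ be a unit vector. Put $m_j=\theta^TD^j\theta$ and $d_j=N^{-1}\operatorname{tr}D^j$. Then*

$$d_1\Big[\frac{m_1-q}\nu+\frac q{u\hat q}\Big]<m_1,\qquad m_2+d_2\Big[\frac1{\hat q}+\frac{(m_1-q)^2}{\nu q}\Big]<\frac{m_1^2}q. \tag{15}$$

*The margins are bounded below independently of $N$, $D$ and $\theta$.*

*Proof.* The inequality $L_s(q)<\alpha G(q)$ says that $q/(u\hat q)<r(1-su)$. Since $d_j\ge a^j$, it suffices to prove the weak inequalities with $q/(u\hat q)$ replaced by $r(1-su)$.

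For the first, use $d_1\le b$. At $m_1=a$ there is equality, because $b[sur+r(1-su)]=a$. As $m_1$ increases, the left side grows with slope $b/\nu<1$.

For the second, $(D-a)(b-D)\succeq0$ gives $m_2\le(a+b)m_1-ab$. It therefore suffices to show that

$$\Psi(m)=(a+b)m-ab+\frac{b^2}q\Big[ur(1-su)+\frac{(m-q)^2}\nu\Big]-\frac{m^2}q$$

is nonpositive for $m\ge a$. At $m=a$ the bracket equals $ur^2$, so $\Psi(a)=0$. The function is concave because $b^2<\nu$. By (14),

$$\Psi'(a)=\frac{au}{q(1-su)}\big[qs(1-y)-2(1-s)(1-ysu)\big].$$

This is negative by (5), since $L_s'(q)>0$. ∎

Given numbers satisfying (15), with $m_1>q$ and $d_1,d_2>0$, define

$$U=\frac{\hat q\,m_1}q,\qquad \tau=\frac{U-\hat q}\nu>0,\qquad V=\frac{d_1}U,\qquad \Delta=\hat q+\nu\tau^2q+\nu\gamma^2 . \tag{16}$$

The first inequality in (15) says that $V(\tau+1/u)<1$. The second allows us to choose $\gamma\ge0$ such that

$$\hat q^2m_2+\Delta d_2=qU^2 . \tag{17}$$

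The student draws independent standard Gaussians $\chi_\mu$ and forms

$$\phi_\mu(\omega)=g(\omega,\sigma_\mu)\mathbf 1_{\mu\le p}-\tau\omega+\gamma\chi_\mu.$$

The added noise serves only to make (17) an equality. Define costs $\ell_\mu$ by $\ell_\mu(0)=0$ and

$$\ell_\mu'\big(\omega+V\phi_\mu(\omega)\big)=-\phi_\mu(\omega). \tag{18}$$

By (3), the map $\omega\mapsto\omega+V\phi_\mu(\omega)$ is an increasing bi-Lipschitz bijection, and $\tau\le\ell_\mu''\le K$ for a constant $K$. Constructing a cost from a posterior mean in this way follows [8,17]. The student minimizes

$$\frac1N\sum_{\mu\le n}\ell_\mu(J\cdot\xi^\mu)+\frac\Lambda2|J|^2 . \tag{19}$$

### 4.2 The generalization error

**Lemma 5.** *Fix $\delta>0$ and consider tasks with $\lambda_{\max}(C)=1$. Let $D=C(C+\delta I)^{-1}$, and let $\theta$ be the unit vector along $C^{1/2}B$. Suppose that $m_1,m_2,d_1,d_2$ converge to limits satisfying (15), $m_1>q$ and $d_1>0$. Let the student's parameters $\tau,V,\gamma$ tend to the corresponding values (16)–(17), and let $\Lambda\to\delta U$. Then the minimizer of (19) has $R\to\sqrt q$ in probability.*

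We use the convex Gaussian min-max theorem [18] in the following form. Let $Z'$, $\eta$ and $\sqrt N\beta$ have independent standard Gaussian entries. Let $P$ be an orthogonal projection and $\psi$ a continuous function. Over compact sets, put

$$M=\min_v\max_w\,[\psi(v,w)-w\cdot Z'Pv],$$

$$M'=\min_v\max_w\,[\psi(v,w)-|Pv|\,w\cdot\eta-\sqrt N|w|\,\beta\cdot Pv].$$

Then $\Pr(M<c)\le2\Pr(M'\le c)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(M>c)\le2\Pr(M'\ge c)$.

*Proof of Lemma 5.* Put $v=C^{1/2}J$, and let $P$ project onto $\theta^\perp$. The matrix with rows $C^{-1/2}\xi^\mu$ can be written $h\theta^T+Z'P$, where $Z'$ is independent of $h$, the labels and $\chi$.

Represent the costs by their convex conjugates, $\ell_\mu(x)=\max_w[-wx-\ell_\mu^*(-w)]$. Restrict to $|v|\le2$ and $|w|\le K'\sqrt N$. For large $K'$ the second restriction is inactive with high probability, because $\ell_\mu'$ is Lipschitz and $\|Z'\|=O_P(\sqrt N)$.

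Conditionally on $h$, the labels and $\chi$, the comparison objective is

$$A(v,w)=\frac\Lambda2v^TC^{-1}v-\frac1N\Big[(\theta\cdot v)\,w\cdot h+|Pv|\,w\cdot\eta+\sqrt N|w|\,\beta\cdot Pv+\sum_\mu\ell_\mu^*(-w_\mu)\Big].$$

We exhibit an approximate saddle point:

$$\omega=qh+\sqrt{qu}\,\eta,\qquad w^*_\mu=\phi_\mu(\omega_\mu),\qquad v^*=U^{-1}D\big(\hat q\,\theta+\sqrt\Delta\,P\beta\big).$$

The triples $(\omega_\mu,h_\mu,\sigma_\mu)$ have, in the limit, the law used in (2). There $E[g\omega]=0$ and $E[gh]=G(q)$. The law of large numbers gives

$$\frac{w^*\cdot h}N\to\hat q-qU,\qquad \frac{w^*\cdot\eta}N\to-\sqrt{qu}\,U,\qquad \frac{|w^*|^2}N\to\Delta . \tag{20}$$

Concentration of Gaussian quadratic forms, with (16) and (17), gives

$$\theta\cdot v^*\to q,\qquad |v^*|^2\to q,\qquad \beta\cdot Pv^*\to\sqrt\Delta\,V. \tag{21}$$

In particular $|Pv^*|\to\sqrt{qu}$. In the same way, $A(v^*,w^*)$ tends to a constant $A_0$. For the quadratic term this uses $\delta DC^{-1}D=D-D^2$.

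By (20), the coefficient of $|Pv|$ in $A(v,w^*)$ is positive. This function of $v$ is therefore $\Lambda$-strongly convex. Up to a vector of norm $o_P(1)$, its gradient at $v^*$ is

$$U(I+\delta C^{-1})v^*-\hat q\,\theta-\sqrt\Delta\,P\beta=0 .$$

Thus, uniformly for $|v|\le2$,

$$\max_wA(v,w)\ge A_0+\tfrac\Lambda2|v-v^*|^2-o_P(1). \tag{22}$$

By (21), $\beta\cdot Pv^*>0$ with high probability. So $NA(v^*,w)$ is $K^{-1}$-strongly concave in $w$. Up to a vector of norm $o_P(\sqrt N)$, its gradient at $w^*$ has components

$$(\ell_\mu^*)'(-w_\mu^*)-\omega_\mu-Vw_\mu^*.$$

These vanish by (18). Hence

$$\max_wA(v^*,w)\le A_0+o_P(1). \tag{23}$$

The second comparison inequality and (23) show that the minimum of (19) over the ball is at most $A_0+o_P(1)$. Now consider the part of the ball where

$$|\theta\cdot v-q|+\big||v|^2-q\big|\ge\varepsilon.$$

The first comparison inequality, (21) and (22) show that the minimum there exceeds $A_0$ by a positive constant, with high probability.

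The minimizer over the ball thus has $\theta\cdot v\to q$ and $|v|^2\to q$. It is an interior point, and by convexity it is the global minimizer. Finally, $R=\theta\cdot v/|v|\to\sqrt q$. ∎

### 4.3 Learning without knowledge of the task

*Upper bound in Theorem 1.* We distinguish the two regimes.

**Unsaturated regime, $y<1$.** Here $s=1-1/\kappa$. Take $\delta=(1-b)/b>0$. After normalizing $\lambda_{\max}(C)=1$, the spectrum of $C$ lies in $[1-s,1]$. By (13), the spectrum of $D$ lies in $[a,b]$. Lemma 4 therefore supplies suitable parameters for every task. Without the normalization, the required ridge coefficient is $\Lambda=\delta U\lambda_{\max}(C)$.

The student finds these parameters by validation. It sets aside one pattern $\xi$ and $\lceil\sqrt N\rceil$ other labelled examples, which does not change $\alpha$ or $\nu$. We have $|\xi|^2/\operatorname{tr}C\to1$. With high probability, the required vector

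$$(\tau,\ V,\ \gamma,\ \Lambda N/|\xi|^2)$$

therefore lies in a fixed compact set on which $\tau,V,\Lambda>0$ and $V(\tau+1/u)<1$.

The student solves (19) at the polynomially many points of a $1/N$-net of this set. It keeps the perceptron that reproduces the most reserved labels. By Hoeffding's inequality, all empirical success rates are simultaneously accurate to $o_P(1)$.

The probability of reproducing a label is, up to $o(1)$, a fixed continuous and strictly increasing function of $R$. The selected perceptron thus has the largest $R$ in the net, up to $o_P(1)$.

Every sequence of tasks has a subsequence along which the $m_j$ and $d_j$ converge. Apply Lemma 5 to the nearest point of the net, conditionally on $\xi$. It follows that the worst-case error has upper limit at most $\pi^{-1}\arccos\sqrt q$.

**Saturated regime, $y=1$.** Here $\nu>1$ and $a=b=1$. The student uses (19) with $\Lambda=0$. This rule is invariant under invertible linear maps of the patterns, so we may assume $C=I$.

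The strict inequalities (15) hold for $D=I$, and hence for $D=I/(1+\delta)$ with small $\delta>0$. Use the costs belonging to this $D$, which do not depend on the task. With the ridge coefficient $\Lambda=\delta U$, Lemma 5 gives $R\to\sqrt q$.

Since $\nu>1$ and $\ell_\mu''\ge\tau$, the first term of (19) is strongly convex with high probability. Its modulus stays positive as $\delta\to0$. Removing the ridge term therefore moves the minimizer by $O(\delta)$. The limiting worst-case error is at most $\pi^{-1}\arccos\sqrt q+O(\delta)$, and we let $\delta\downarrow0$.

In both regimes, letting $q\uparrow q_s$ completes the proof of Theorem 1. ∎

## 5 Conclusions

For Gaussian patterns, equation (4) gives the limiting error that the best student can guarantee against unknown pattern correlations and an arbitrary teacher. It can be approached within any fixed tolerance by solving polynomially many convex problems.

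Opposite correlations, which were the difficult examples in [1], are the worst case among all correlation matrices. A single weak direction along the teacher suffices, with relative variance $\max\{1/\kappa,\,1-1/\nu\}$. Making this direction weaker than $1-1/\nu$ cannot raise the minimax error further.

For noiseless labels, unrestricted correlations and $n\ge N$, principal-component whitening followed by the Bayes vote is minimax at every size. Up to ties, it is the only minimax rule. The whitened central-point and Gibbs students follow the laws $0.442/\alpha$ and $0.625/\alpha$ uniformly over all tasks.

We have not treated binary patterns or multilayer teachers. Nor do we settle the large-load conjecture of [1] for students that do not whiten.
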